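# Sharp Conditions on the Armijo Constant in Inertial Projection and Contraction Algorithms for Split Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Qin and Yao proved strong convergence of two inertial projection and contraction algorithms for split variational inclusions, with an Armijo constant $\delta\in(0,1)$. We study how far this range can be enlarged, assuming in the negative results that the anchor weights satisfy $\sup\sigma_{n+1}/\sigma_n<\infty$. The algorithms can fail in the plane for $\delta=1$ and can diverge exponentially for every $\delta>1$. We then allow variable constants $\delta_n\le1$ that are bounded away from zero. If $\sigma_n=o(1-\delta_n)$, strong convergence holds on every consistent problem. If $1-\delta_n=O(\sigma_n)$, even weak convergence to the solution fails on a split feasibility problem in $\ell^2$ with a unique solution and a global linear error bound. For convergent $\{\delta_n\}$ we obtain a necessary and sufficient condition for convergence on all consistent split feasibility and split minimization problems. For power-law parameters in the convergent range, with $\delta_n$ eventually close to one, the worst-case error on uniquely solvable problems with a linear error bound has exact order $\sigma_n/(1-\delta_n)$.

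**Keywords** Split variational inclusion problem · Projection and contraction method · Armijo line search · Strong convergence · Lower bound

**Mathematics Subject Classification** 47J25 · 47H05 · 65K15 · 90C25

## 1 Introduction

Let $A:\mathscr H_1\to\mathscr H_2$ be a bounded linear operator between real Hilbert spaces, and let $F_i$ be a maximal monotone operator on $\mathscr H_i$. The split variational inclusion problem [2,3] reads

$$\text{find } x^*\in\mathscr H_1\ \text{ with }\ 0\in F_1(x^*),\quad 0\in F_2(Ax^*). \tag{SVIP}$$

It contains the split feasibility problem [4] and the split minimization problem. We write $\Omega$ for its solution set and, for a fixed $\lambda>0$,

$$J_i=(I+\lambda F_i)^{-1},\qquad r(x)=(I-J_2)Ax,\qquad Tx=A^*r(x).$$

Projection and contraction methods [5–7] first compute a predictor and then move towards a hyperplane that separates the current point from $\Omega$. Chuang [8] and Majee and Nahak [9] gave weakly convergent inertial versions for (SVIP). Kesornprom and Cholamjiak [10] used a line search, and Thong et al. [11] obtained strong convergence with steps depending on $\|A\|$. Tan, Qin and Yao [1, Algorithms 3.1 and 3.2] achieved strong convergence without using $\|A\|$. From an inertial point $u_n$ they backtrack until

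$$q_n=J_1(u_n-\gamma_nTu_n)\quad\text{satisfies}\quad \gamma_n\|Tu_n-Tq_n\|\le\delta\|u_n-q_n\|.$$

They then apply a contraction step and a viscosity or Mann step with weight $\sigma_n\to0$.

A larger $\delta$ makes the search accept longer steps after fewer trials. To our knowledge, the existing analyses of these algorithms all keep $\delta$ bounded away from one. In [1, Lemma 3.2] the guaranteed progress of a step is proportional to $(1-\delta)^2$. It is natural to ask whether $\delta=1$ is admissible and, if not, how fast a variable constant $\delta_n$ may approach it.

Sharp parameter ranges were recently found for reflected splitting [12], the golden ratio algorithm [13] and extended Douglas–Rachford splitting [14]. The work closest in spirit to ours is [15]. It compares vanishing resolvent and relaxation parameters with viscosity weights, through a sufficient condition that is weaker than a pointwise ratio condition. In our setting the step size and the relaxation stay bounded away from zero. What degenerates is the angle between the predictor and corrector directions, and a counterexample has to keep this angle critical for long stretches on one fixed problem.

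Our results are as follows. In (2)–(4) we assume $\delta_n\le1$ and $\inf\delta_n>0$, and the negative statements assume $\sup\sigma_{n+1}/\sigma_n<\infty$.

1. Among constants, the range $(0,1)$ cannot be enlarged (Examples 5.1 and 5.2).
2. The convergence theorems for the two algorithms remain true if $\sigma_n=o(1-\delta_n)$, and are false if $1-\delta_n=O(\sigma_n)$ (Theorems 3.1 and 3.3).
3. For convergent $\{\delta_n\}$, a condition on sums over intervals is necessary and sufficient for convergence on all split feasibility problems, and on all split minimization problems (Corollaries 4.1 and 4.2). It allows $\delta_n=1$ outside a set of indices of density zero.
4. For power laws with $\sigma_n=o(1-\delta_n)$ and $\delta_n$ eventually close to one, the worst-case error on uniquely solvable problems with a linear error bound has order $\sigma_n/(1-\delta_n)$ (Theorem 3.4). This includes constants $\delta<1$ near one.

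The main step is the lower bound of Theorem 3.2. Like the classical lower bounds [16], it uses a new coordinate at each iteration. As in convex interpolation [17], it recovers a problem from a prescribed trajectory.

Section 2 collects the tools and Section 3 proves the main theorems. Section 4 treats the two special problems, Section 5 gives planar examples, and Section 6 concludes.

## 2 Preliminaries

Put $\operatorname{res}(x)=\|x-J_1x\|+\|r(x)\|$, so that $\Omega=\{x:\operatorname{res}(x)=0\}$. This set is closed and convex. We call the problem *regular* if $\operatorname{dist}(z_k,\Omega)\to0$ for every bounded sequence with $\operatorname{res}(z_k)\to0$. By compactness, every consistent problem with $\dim\mathscr H_1<\infty$ is regular. The normal cone operator of a closed convex set $Q$ is denoted by $N_Q$; its resolvent is the projection $P_Q$.

**Lemma 2.1** ([1,18]) *Let $z\in\Omega$ and $x\in\mathscr H_1$.*

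1. *$J_i$ and $I-J_i$ are firmly nonexpansive, and $T$ is $\|A\|^2$-Lipschitz. Every firmly nonexpansive self-map of a Hilbert space is the resolvent of a maximal monotone operator.*
2. *$\langle x-J_1x,J_1x-z\rangle\ge0$ and $\langle Tx,x-z\rangle\ge\|r(x)\|^2$.*
3. *If $z_k\rightharpoonup x$ and $\operatorname{res}(z_k)\to0$, then $x\in\Omega$.*
4. *If $F_2=\partial\varphi$ with $\varphi$ proper, convex and lower semicontinuous, then*
$$\psi(x)=\min_y\{\lambda\varphi(y)+\tfrac12\|y-Ax\|^2\}-\lambda\min\varphi$$
*is convex, $\nabla\psi=T$, and $\frac12\|r(x)\|^2\le\psi(x)\le\langle Tx,x-z\rangle$.*

Let $\{\sigma_n\}\subset(0,1)$ satisfy $\sum\sigma_n=\infty$. For a finite interval $I$ of positive integers write $\sigma(I)=\sum_{n\in I}\sigma_n$, and likewise for other sequences. Split the positive integers into consecutive intervals $B_1,B_2,\dots$ with $1\le\sigma(B_i)\le2$. Call a bounded nonnegative sequence $\{y_n\}$ *negligible* if $\sum_{n\in B_i}\sigma_ny_n\to0$.

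**Lemma 2.2** *Let $\{y_n\}$ be negligible.*

1. *A bounded nonnegative sequence $\{y'_n\}$ is negligible if it tends to zero along every subsequence on which $y_n\to0$.*
2. *If $\Upsilon_n\ge0$ and $\Upsilon_{n+1}\le(1-c\sigma_n)\Upsilon_n+\sigma_ny_n$ with $c\in(0,1]$, then $\Upsilon_n\to0$.*

*Proof* (1) For each $t>0$ there is $t'>0$ such that $y_n'\le t$ whenever $n$ is large and $y_n\le t'$. Hence $y'_n\le t+y_n\sup_k y'_k/t'$ for large $n$. Sum over $B_i$ with the weights $\sigma_n$, let $i\to\infty$, and then let $t\to0$.

(2) With $m_i=\min B_i$ we have $\Upsilon_{m_{i+1}}\le e^{-c}\Upsilon_{m_i}+o(1)$ and $\max_{n\in B_i}\Upsilon_n\le\Upsilon_{m_i}+o(1)$. ∎

The next lemma builds a split feasibility problem from prescribed values of $T$.

**Lemma 2.3** *Let $\zeta>0$ and let $\mathcal T$ be a subset of the closed unit ball of a Hilbert space $\mathscr H$. Let $(y_i,t_i)\in\mathscr H\times\mathcal T$ be a family of pairs with $\langle t_i,y_i\rangle=1$ and*

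$$\langle t,y_i\rangle\le1-\tfrac1{16}\|t-t_i\|^2\qquad\text{for all }t\in\mathcal T\text{ and all }i. \tag{2.1}$$

*Define $A:\mathscr H\to\mathscr H\times\mathbb R$ by $Ax=(4x/\sqrt\zeta,0)$. Then there is a closed convex cone $Q$ such that $T=A^*(I-P_Q)A$ satisfies $\zeta T(sy_i)=st_i$ for all $s\ge0$ and all $i$. Moreover, $\sqrt\zeta\operatorname{dist}(Ax,Q)\ge\sup_{t\in\mathcal T}\langle t,x\rangle$ for all $x$.*

*Proof* The unit vectors $\pi(t)=(t/4,\sqrt{1-\|t\|^2/16})$ satisfy $\sqrt\zeta A^*\pi(t)=t$. Since $s\mapsto\sqrt{1-s^2}$ is 1-Lipschitz on $[0,1/4]$,

$$\langle\pi(t),\pi(t')\rangle=1-\tfrac12\|\pi(t)-\pi(t')\|^2\ge1-\tfrac1{16}\|t-t'\|^2 .$$

Let $Q=\{y:\langle\pi(t),y\rangle\le0\ \text{for all }t\in\mathcal T\}$. The distance bound is immediate. By (2.1), the vector $\sqrt\zeta Ay_i-\pi(t_i)$ lies in $Q$. It is orthogonal to $\pi(t_i)$, which lies in the polar cone of $Q$. Therefore $(I-P_Q)(\sqrt\zeta Ay_i)=\pi(t_i)$. Apply $\sqrt\zeta A^*$ and use positive homogeneity. ∎

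## 3 Main Results

We write $\varepsilon_n=1-\delta_n$ and use the following conditions.

- **(C1)** $\Omega\neq\emptyset$, and $f:\mathscr H_1\to\mathscr H_1$ is a contraction with constant $\rho\in[0,1)$.
- **(C2)** $\sigma_n\in(0,1)$, $\sigma_n\to0$, $\sum\sigma_n=\infty$, $0<\varpi_n=o(\sigma_n)$, and $0<\tau\le\tau_n\le1-\sigma_n$.
- **(C3)** $\delta_n\le1$ for all $n$, and $\inf\delta_n>0$.
- **(C4)** $\sigma_{n+1}\le S\sigma_n$ for some $S\geq 1$ and all $n$.

Condition (C4) holds for nonincreasing weights and is used only in the negative results. Throughout, $p$ is the unique point with $p=P_\Omega f(p)$. The decisive condition is

- **(W)** $\varepsilon(I_i)\to\infty$ for every sequence of finite intervals with $\min I_i\to\infty$ and $\inf_i\sigma(I_i)>0$.

It holds if $\sigma_n=o(\varepsilon_n)$ and fails if $\varepsilon_n=O(\sigma_n)$.

### 3.1 The Algorithm and Its Convergence

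> **Algorithm 3.1** Projection and contraction with variable Armijo constants
>
> **Initialization:** Fix $\lambda,\vartheta,\zeta>0$, $\chi\in(0,1)$, $\kappa\in(0,2)$ and $x_0,x_1\in\mathscr H_1$.
>
> **Step 1.** Put $u_n=x_n+\vartheta_n(x_n-x_{n-1})$, where $\vartheta_n=\min\{\vartheta,\varpi_n/\|x_n-x_{n-1}\|\}$, with $\vartheta_n=\vartheta$ if $x_n=x_{n-1}$.
>
> **Step 2.** Take the largest $\gamma_n\in\{\zeta,\zeta\chi,\zeta\chi^2,\dots\}$ for which $q_n=J_1(u_n-\gamma_nTu_n)$ satisfies
> $$\gamma_n\|Tu_n-Tq_n\|\le\delta_n\|u_n-q_n\|. \tag{3.1}$$
>
> **Step 3.** Put $d_n=u_n-q_n$ and $c_n=d_n-\gamma_n(Tu_n-Tq_n)$. If $c_n=0$, let $g_n=u_n$. Otherwise let $g_n=u_n-\kappa\mu_nc_n$, where $\mu_n=\langle d_n,c_n\rangle/\|c_n\|^2$.
>
> **Step 4.** Put $x_{n+1}=\sigma_nf(x_n)+(1-\sigma_n-\tau_n)u_n+\tau_ng_n$.

**Remark 3.1**

(i) For $\delta_n\equiv\delta<1$, the choice $\tau_n=1-\sigma_n$ gives [1, Algorithm 3.1], and $f\equiv0$ gives [1, Algorithm 3.2]. Our counterexamples work for $f\equiv0$ and every admissible $\{\tau_n\}$, so they cover both.

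(ii) Test (3.1) holds once $\gamma_n\|A\|^2\le\delta_n$. Hence the search terminates, and $\gamma_n\ge\underline\gamma:=\min\{\zeta,\chi\inf_k\delta_k/\|A\|^2\}$.

(iii) If $c_n=0$, then $q_n\in\Omega$ and one could stop. This never happens in our counterexamples.

**Lemma 3.1** *Assume (C1) and (C3). For $z\in\Omega$ put $E_n=\|u_n-z\|^2-\|g_n-z\|^2$. There is $K>0$, depending only on $\kappa,\zeta,\|A\|$ and a positive lower bound for $\underline\gamma$, such that*

$$\|g_n-u_n\|^2\le KE_n,\qquad \varepsilon_n\operatorname{res}(u_n)^2\le KE_n, \tag{3.2}$$

$$\operatorname{res}(u_n)^2\le K\big(E_n+\|r(u_n)\|^2\big),\qquad\langle Tu_n,g_n-u_n\rangle\le KE_n. \tag{3.3}$$

*Proof* We drop the index $n$. Since $c=(u-\gamma Tu-q)+\gamma Tq$, Lemma 2.1(2) gives $\langle c,q-z\rangle\ge\gamma\|r(q)\|^2$. Test (3.1) says that $\|d-c\|\le\delta\|d\|$. Squaring gives the familiar inequality (cf. [19])

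$$2\langle d,c\rangle\ge\|c\|^2+(1-\delta^2)\|d\|^2 .$$

If $c\ne0$, it follows that $\mu\ge1/2$ and $\mu\|c\|\ge\sqrt{1-\delta^2}\,\|d\|$. In this case

$$E=\kappa(2-\kappa)\mu^2\|c\|^2+2\kappa\mu\langle c,q-z\rangle .$$

Hence, for a constant $K'$ depending only on $\kappa$ and $\underline\gamma$,

$$\|g-u\|^2+\|c\|^2+\|r(q)\|^2+\varepsilon\|d\|^2\le K'E. \tag{3.4}$$

If $c=0$, both sides of (3.4) vanish. The two residual estimates follow from (3.4) and

$$\|r(u)\|\le\|r(q)\|+\|A\|\|d\|,\qquad\|u-J_1u\|\le\|d\|+\zeta\|A\|\|r(u)\|,$$

$$\|d\|\le\|c\|+\zeta\|A\|(\|r(u)\|+\|r(q)\|).$$

Finally, $\gamma Tu=d-c+\gamma Tq$ and $\langle d,g-u\rangle\le0$. Thus

$$\langle Tu,g-u\rangle\le\big(\|c\|/\underline\gamma+\|A\|\|r(q)\|\big)\|g-u\|,$$

and (3.4) applies once more. ∎

**Theorem 3.1** *Assume (C1)–(C3) and one of the following:*

- *(a) $\sigma_n=o(1-\delta_n)$;*
- *(b) (W) holds and $F_2$ is the subdifferential of a proper, convex, lower semicontinuous function;*
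- *(c) (W) holds and the problem is regular.*

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges to $p$ in norm.*

*Proof* Take $z=p$ in Lemma 3.1 and put $\Upsilon_n=\|x_n-p\|^2$. The letter $M$ denotes constants independent of $n$ and $i$.

**Claim 1.** *The iterates are bounded.* Since $\|g_n-p\|\le\|u_n-p\|\le\|x_n-p\|+\varpi_n$,

$$\|x_{n+1}-p\|\le(1-(1-\rho)\sigma_n)\|x_n-p\|+\sigma_n\big(\|f(p)-p\|+\varpi_n/\sigma_n\big).$$

The claim follows by induction.

**Claim 2.** *$\sum_{n\in B_i}E_n\le M$.* Convexity of $\|\cdot\|^2$ and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ give

$$\Upsilon_{n+1}\le(1-(1-\rho)\sigma_n)\Upsilon_n-\tau E_n+\sigma_n\Phi_n, \tag{3.5}$$

where $\Phi_n=2\langle f(p)-p,x_{n+1}-p\rangle+M\varpi_n/\sigma_n$ is bounded. Summing over $B_i$ proves the claim. As $\sigma_n\to0$, it also shows that $\{E_n\}$ is negligible.

**Claim 3.** *$\{\operatorname{res}(u_n)^2\}$ is negligible.* In case (a), (3.2) and Claim 2 give

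$$\sum_{n\in B_i}\sigma_n\operatorname{res}(u_n)^2\le M\max_{n\in B_i}\frac{\sigma_n}{\varepsilon_n}\to0 .$$

In case (b) take $\psi$ from Lemma 2.1(4), and in case (c) take $\psi=\operatorname{dist}(\cdot,\Omega)$. In both cases $\psi$ is Lipschitz on bounded sets, and for bounded sequences

$$\operatorname{res}(z_k)\to0\ \Longrightarrow\ \psi(z_k)\to0\ \Longrightarrow\ r(z_k)\to0. \tag{3.6}$$

Moreover, $\psi(u_n+\tau_n(g_n-u_n))\le\psi(u_n)+ME_n$. In case (b) this follows from the descent lemma, (3.2) and (3.3). In case (c) it holds because $\|g_n-z\|\le\|u_n-z\|$ for all $z\in\Omega$. Both $\|u_n-x_n\|$ and $\|x_{n+1}-u_n-\tau_n(g_n-u_n)\|$ are $O(\sigma_n)$, so

$$\psi(x_{n+1})\le\psi(x_n)+M(E_n+\sigma_n).$$

By Claims 1 and 2, the total variation of $\{\psi(x_n)\}$ on $B_i$ is at most $M$.

Fix $\ell\in(0,1)$. For large $i$, split $B_i$ into intervals $I$ with $\ell\le\sigma(I)\le3\ell$. By (3.2), each piece contains an index with $\operatorname{res}(u_n)^2\le M/\varepsilon(I)$. By (W) and (3.6), the values $\psi(x_n)$ at these indices tend to zero uniformly as $i\to\infty$. Comparing each $\psi(x_n)$ with the selected value in its piece gives

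$$\sum_{n\in B_i}\sigma_n\psi(x_n)\le o(1)+3\ell M .$$

Since $\ell$ is arbitrary, $\{\psi(x_n)\}$ is negligible. By (3.6) and Lemma 2.2(1), so is $\{\|r(u_n)\|^2\}$. Now use (3.3).

**Claim 4.** *$\Upsilon_n\to0$.* Consider a subsequence on which $\operatorname{res}(u_n)^2+E_n\to0$. On it $x_{n+1}-u_n\to0$, and all weak cluster points of $\{u_n\}$ lie in $\Omega$. Since $p=P_\Omega f(p)$, we get $\limsup\Phi_n\le0$ on that subsequence. Thus $\{\max(\Phi_n,0)\}$ is negligible by Lemma 2.2(1). Inequality (3.5) and Lemma 2.2(2) finish the proof. ∎

### 3.2 The Lower Bound

Put $\varepsilon_0=1$ and $\hat\varepsilon_n=\sum_{k\ge0}2^{-|n-k|}\varepsilon_k>0$. Since $0\le\varepsilon_k\le1$,

$$\hat\varepsilon_n\ge\varepsilon_n,\qquad\tfrac12\le\frac{\hat\varepsilon_{n+1}}{\hat\varepsilon_n}\le2,\qquad\limsup\hat\varepsilon_n\le3\limsup\varepsilon_n,\qquad\hat\varepsilon(I)\le3\varepsilon(I)+4. \tag{3.7}$$

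**Theorem 3.2** *Assume (C2)–(C4) and let $\eta=\min\{1/4,\inf\delta_n\}$. There are $\varepsilon_*,M_0>0$, depending only on $\kappa,\vartheta,\tau,S,\eta$, with the following property. If $\limsup\varepsilon_n<\varepsilon_*$, then there is a problem with $\mathscr H_1=\ell^2$, $F_1=0$, $F_2=N_Q$, $\|A\|=4/\sqrt\zeta$ and $\Omega=\{p\}\ne\{0\}$ such that*

$$\|x-p\|\le2\sqrt{\zeta/\eta}\,\operatorname{res}(x)\qquad\text{for all }x. \tag{3.8}$$

*For $f\equiv0$ and suitable $x_0=x_1$, Algorithm 3.1 has $c_n\ne0$ for all $n$. For all large $n$ we have $M_0\hat\varepsilon_n\le1/4$, and the numbers $\alpha_n=\langle p-u_n,p\rangle/\|p\|$ are positive and satisfy*

$$\alpha_{n+1}\ge(1-\sigma_n-M_0\hat\varepsilon_n)\alpha_n+\tfrac12\|p\|\sigma_n. \tag{3.9}$$

*Proof* Let $e_0,e_1,\dots$ be the standard basis and write $x^{(j)}=\langle x,e_j\rangle$. Put $\theta=\sqrt\eta/16$. By (C2) and (C4) there is $R>0$ with $\varpi_{n+1}\le\theta R\sigma_n$ for all $n$. The inertial terms $\xi_n=u_{n+1}-x_{n+1}$ therefore satisfy

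$$\|\xi_n\|\le\theta R\sigma_n. \tag{3.10}$$

The algorithm commutes with translations. We may thus construct a problem with solution $0$ and $f\equiv Re_0$, and translate it by $-Re_0$ at the end. In these coordinates $\alpha_n=u_n^{(0)}$, and $R$ takes the place of $\|p\|$ in (3.9).

Let $\nu\in(0,1/8]$ be a constant to be fixed after Claim 3, and put

$$\varepsilon_*=\nu/48,\qquad M_0=4/\nu,\qquad s_n=\sqrt{2\hat\varepsilon_n/\nu} .$$

By (3.7) there is $N\ge2$ such that $s_n^2\le1/8$ and $\sigma_n\le1/4$ for $n\ge N$. In particular, $M_0\hat\varepsilon_n=2s_n^2\le1/4$ for these $n$.

We first prescribe $q_n$ and $g_n$, and let Steps 1 and 4 generate $u_n$ and $x_n$. For $n<N$ set

$$q_n=(1-\eta)u_n,\qquad g_n=(1-\kappa\eta)u_n. \tag{3.11}$$

For $n\ge N$ set

$$w_n=s_n^2u_n+s_n\sqrt{1-s_n^2}\,\|u_n\|e_n,\qquad q_n=\nu w_n,\qquad g_n=u_n-\kappa(1-\nu)w_n. \tag{3.12}$$

In this proof, $M$ denotes constants depending only on $\kappa,\vartheta,\tau,S,\eta$. They do not depend on $\nu$, $N$ or $R$.

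**Claim 1.** *Let $V=\operatorname{span}\{e_0,e_{N-1}\}$. One can choose $x_0=x_1\in V$ so that*

$$u_N=R\sigma_{N-1}(\tfrac12e_0-\theta e_{N-1}). \tag{3.13}$$

*Then $u_1,\dots,u_{N-1}$ lie in $D=\{x\in V:x^{(0)}<0,\ |x^{(N-1)}|\le8\theta|x^{(0)}|\}$.*

For $n<N$ we have

$$u_{n+1}=R\sigma_ne_0+\beta_nu_n+\xi_n,\qquad\beta_n=1-\sigma_n-\tau_n\kappa\eta>0 .$$

The inertial term in Step 1 is the projection of $\vartheta(x_n-x_{n-1})$ onto a ball, so it is continuous and bounded. Hence the map $x_1\mapsto u_N$ on $V$ is a positive multiple of the identity plus a bounded continuous map. By Brouwer's theorem it is onto, which gives (3.13).

By (3.10), $D$ contains $u_N-R\sigma_{N-1}e_0-\xi_{N-1}=\beta_{N-1}u_{N-1}$. It also contains $-R\sigma_ne_0-\xi_n$ for all $n<N$. Since $D$ is closed under sums and positive multiples, backward induction proves the claim.

**Claim 2.** *For $n\ge N$, we have $\alpha_n>0$ and (3.9) holds. Moreover, $W_n=\|w_n\|$ satisfies $1/M\le W_{n+1}/W_n\le M$.*

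By induction, $x_n$ and $u_n$ are supported on the coordinates $0,\dots,n-1$ for $n\ge N$. Thus $u_n\perp e_n$ and

$$\langle u_n,w_n\rangle=W_n^2=s_n^2\|u_n\|^2. \tag{3.14}$$

Put $k_n=\tau_n\kappa(1-\nu)$, $\beta_n=1-\sigma_n-k_ns_n^2$ and $h_n=k_n\sqrt{1-s_n^2}\,W_n$. Step 4 becomes

$$x_{n+1}=R\sigma_ne_0+\beta_nu_n-h_ne_n, \tag{3.15}$$

where $\frac12\le\beta_n\le1$ and $\frac12\tau\kappa W_n\le h_n\le2W_n\le\|u_n\|$.

By (3.10), $\alpha_{n+1}\ge\beta_n\alpha_n+R\sigma_n/2$. Together with (3.13), this gives $\alpha_n\ge R\sigma_{n-1}/2$ for $n\ge N$. It also gives (3.9), because $k_ns_n^2\le M_0\hat\varepsilon_n$.

Next, the norm of $\beta_nu_n-h_ne_n$ lies between $\|u_n\|/2$ and $2\|u_n\|$, while

$$\|R\sigma_ne_0+\xi_n\|\le2R\sigma_n\le4\min\{S\|u_n\|,\|u_{n+1}\|\}.$$

Hence $\|u_n\|/10\le\|u_{n+1}\|\le(2+4S)\|u_n\|$. The bounds on $W_{n+1}/W_n$ follow from (3.7) and (3.14).

**Claim 3.** *There is $c_0\in(0,1]$, depending only on $\kappa,\vartheta,\tau,S,\eta$, such that for $m,n\ge N$ and $s\ge0$,*

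$$\|u_m-sq_n\|\ge c_0W_m,\qquad\text{and}\qquad\|u_m-su_n\|\ge c_0W_m\ \text{ if }n\ne m. \tag{3.16}$$

Fix $m\ge N$ and put $Y=-u_m^{(m-1)}$. Then

$$Y\ge W_m/M,\qquad|x_m^{(m-1)}|\le2Y .$$

For $m=N$ this follows from (3.10) and (3.13). For $m>N$ it follows from $x_m^{(m-1)}=-h_{m-1}$, $Y=(1+\vartheta_m)h_{m-1}$ and Claim 2.

By (3.15), for $n\ge m+2$ the three coordinates $j=m-1,m,m+1$ obey the same linear recursion

$$x_{n+1}^{(j)}=\beta_n\big((1+\vartheta_n)x_n^{(j)}-\vartheta_nx_{n-1}^{(j)}\big).$$

Consider the initial pairs $(x_{m+1}^{(j)},x_{m+2}^{(j)})$. For $j=m$ and $j=m+1$ they are

$$-h_m\big(1,\ \beta_{m+1}(1+\vartheta_{m+1})\big)\qquad\text{and}\qquad(0,-h_{m+1}).$$

For $j=m-1$, both entries have modulus at most $(1+3\vartheta)Y$. This last pair is therefore a linear combination of the other two, with coefficients of modulus at most $\Lambda:=MY/W_m$. The recursion preserves the linear relation. Consequently $x=u_n$ satisfies

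$$|x^{(m-1)}|\le\Lambda\big(|x^{(m)}|+|x^{(m+1)}|\big) \tag{3.17}$$

for all $n\ge m+2$.

After enlarging $M$, (3.17) also holds for $u_{m+1}$, because $|u_{m+1}^{(m-1)}|\le(1+3\vartheta)Y$ and $|u_{m+1}^{(m)}|\ge h_m$. It holds for $u_n$ with $N\le n<m$ and for $q_n$ with $N\le n\le m-2$, since the left side is then zero. It is also invariant under scaling. As $u_m^{(m)}=u_m^{(m+1)}=0$, every $x$ satisfying (3.17) has $Y\le(1+2\Lambda)\|u_m-x\|$. Thus

$$\|u_m-x\|\ge\frac{W_m}{W_m/Y+2M}\ge c_0W_m .$$

It remains to treat $q_n$ with $n\ge\max\{N,m-1\}$. Here $u_m^{(n)}\le0$, so $\langle u_m,q_n/\|q_n\|\rangle\le s_n\|u_m\|\le\|u_m\|/2$. The distance from $u_m$ to the ray of $q_n$ is therefore at least $\|u_m\|/2\ge W_m$. This proves the claim.

We now fix $\nu=c_0^2/8$.

**Claim 4.** *There is a problem satisfying (3.8) on which Algorithm 3.1 generates (3.11) and (3.12).*

We apply Lemma 2.3 to three kinds of pairs $(y,t)$:

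$$\text{(I)}\ \ \frac{(u_n,\ \eta u_n)}{\sqrt\eta\,\|u_n\|}\ \ (n<N),\qquad\text{(II)}\ \ \frac{(u_n,\ u_n-q_n)}{\sqrt{\langle u_n,u_n-q_n\rangle}}\ \ (n\ge N),\qquad\text{(III)}\ \ \frac{(q_n,\ q_n)}{\|q_n\|}\ \ (n\ge N).$$

Let $\mathcal T$ consist of their second components and all vectors of norm $\sqrt\eta/2$. By (3.14),

$$\|u_n-q_n\|^2\le\langle u_n,u_n-q_n\rangle=(1-\nu s_n^2)\|u_n\|^2\qquad(n\ge N).$$

Hence every pair has $\langle t,y\rangle=1$, $\|t\|\le1$ and $\|y\|\le1/\sqrt\eta$. We verify (2.1) for $t\in\mathcal T$ and a pair $(y',t')$. Since $\|t-t'\|\le2$, it holds whenever $\langle t,y'\rangle\le1/2$.

- If $\|t\|=\sqrt\eta/2$, then $\langle t,y'\rangle\le1/2$. In the other cases $t$ belongs to a pair $(y,t)$.
- If both pairs are of kind (I), then $1-\langle t,y'\rangle=\|t-t'\|^2/(2\eta)$.
- Suppose exactly one pair is of kind (I). Its unit direction lies in $D$, so it has negative coordinate $0$, and its coordinate $N-1$ has modulus at most $\sqrt\eta/2$. Both vectors of the other pair have positive coordinate $0$. In either order, $\langle t,y'\rangle\le1/2$.

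Finally, take two different pairs of kinds (II) or (III). With $v=y-t$, $v'=y'-t'$ and $\Delta=y-y'$ we have the identity

$$2(1-\langle t,y'\rangle)=\|\Delta\|^2-2\langle v,\Delta\rangle+\langle v,y\rangle-\langle v',y'\rangle .$$

For kind (III), $v=0$. For kind (II), with index $m$ and normalizing denominator $Z$, relations (3.14) and (3.16) give

$$\|v\|=\nu W_m/Z,\qquad\langle v,y\rangle=\nu W_m^2/Z^2,\qquad\|\Delta\|\ge c_0W_m/Z .$$

In both cases $\|v\|\le\|\Delta\|/8$ and $0\le\langle v,y\rangle\le\|\Delta\|^2/8$. The same bounds hold for $v'$ and $y'$. Therefore $1-\langle t,y'\rangle\ge\|\Delta\|^2/4\ge\|t-t'\|^2/16$, and (2.1) is proved.

Lemma 2.3 now supplies $A$ and $Q$. The vectors of norm $\sqrt\eta/2$ in $\mathcal T$ give (3.8), and hence $\Omega=\{0\}$. We check that the first trial $\gamma_n=\zeta$ is always accepted and produces the prescribed points.

For $n<N$, $\zeta T$ acts as multiplication by $\eta$ on the ray of $u_n$. The test holds because $\eta\le\delta_n$. Then $c_n=(1-\eta)\eta u_n\ne0$, and (3.11) results.

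For $n\ge N$, we have $\zeta Tu_n=u_n-q_n$ and $\zeta Tq_n=q_n$. So the predictor is $q_n$, and $c_n=q_n\ne0$. By (3.14),

$$\|d_n\|^2-\|d_n-c_n\|^2=(2\nu-3\nu^2)W_n^2\ge2\hat\varepsilon_n\|u_n\|^2\ge(1-\delta_n^2)\|d_n\|^2 .$$

This is (3.1). Lastly, $\mu_n=(1-\nu)/\nu$, which gives (3.12). ∎

### 3.3 The Threshold and the Exact Rate

**Theorem 3.3** *Assume (C2)–(C4).*

1. *If $\delta_n\to1$ and (W) fails, then on the problem of Theorem 3.2 the sequence $\{x_n\}$ does not converge weakly to the solution.*
2. *If $1-\delta_n=O(\sigma_n)$, then on that problem no subsequence converges weakly to the solution.*
3. *Suppose that $(1-\delta_n)/\sigma_n$ has a limit in $[0,\infty]$. Then $x_n\to p$ for all data satisfying (C1) and all starting points if and only if this limit is $\infty$.*

*Proof* Let $I=\{m,\dots,n\}$ with $m$ large. Iterate (3.9), and use (3.7) and the bound $1-t\ge e^{-2t}$ on $[0,1/2]$. This gives

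$$\alpha_{n+1}\ge\tfrac12\|p\|\,\sigma(I)\exp\big(-2\sigma(I)-6M_0\varepsilon(I)-8M_0\big).$$

If (W) fails, there are $\ell>0$ and arbitrarily late intervals with $\sigma(I)\ge\ell$ and $\varepsilon(I)$ bounded. By shortening them we may assume $\sigma(I)\le\ell+1$. Hence $\limsup\alpha_n>0$.

If $\varepsilon_n=O(\sigma_n)$, every large $n$ is the right end of such an interval, so $\liminf\alpha_n>0$. Since $u_n-x_n\to0$, statements (1) and (2) follow. Statement (3) combines (2) with Theorem 3.1(a). ∎

**Theorem 3.4** *Assume (C2), with $\sigma_n=(n+1)^{-a}$ and $1-\delta_n=\omega(n+1)^{-b}$, where $0<a\le1$, $b\ge0$ and $0<\omega\le1/2$. Then $x_n\to p$ for all data satisfying (C1) and all starting points if and only if $b<a$. In that case the following hold, with constants $C_1,C_2>0$ independent of $\omega$ and $b$.*

1. *If (C1) holds and $\|x-p\|\le H\operatorname{res}(x)$ for all $x$, then*
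$$\limsup_{n\to\infty}\frac{1-\delta_n}{\sigma_n}\|x_n-p\|\le C_1\|f(p)-p\|,\qquad C_1=C_1(H,\|A\|,\zeta,\chi,\kappa,\tau).$$
2. *If $b>0$, or if $b=0$ and $\omega<\varepsilon_*$, there are such a problem, with $H=4\sqrt\zeta$ and $\|A\|=4/\sqrt\zeta$, and starting points for which*
$$\liminf_{n\to\infty}\frac{1-\delta_n}{\sigma_n}\|x_n-p\|\ge C_2\|f(p)-p\|>0,\qquad C_2=C_2(\kappa,\vartheta,\tau).$$

*Proof* The first assertion is Theorem 3.3(3). Let $b<a$. Then $1/n=o(\varepsilon_n)$, and the ratio of consecutive terms of $\varepsilon_n/\sigma_n$ lies in $[1,1+1/n]$.

(1) By (3.2), $\|g_n-p\|\le(1-c\varepsilon_n)\|u_n-p\|$ with $c=\min\{1,1/(2KH^2)\}$. The constant $K$ is uniform because $\delta_n\ge1/2$. Hence

$$\|x_{n+1}-p\|\le(1-\tau c\varepsilon_n)\|x_n-p\|+(\|f(p)-p\|+o(1))\sigma_n .$$

For large $n$, the numbers $z_n=\varepsilon_n\|x_n-p\|/\sigma_n$ therefore satisfy

$$z_{n+1}\le(1-\tau c\varepsilon_n/2)z_n+(\|f(p)-p\|+o(1))\varepsilon_n .$$

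Since $\sum\varepsilon_n=\infty$, we may take $C_1=2/(\tau c)$.

(2) Apply Theorem 3.2 with $S=1$ and $\eta=1/4$. We have $\sigma_n=o(\varepsilon_n)$, and $\hat\varepsilon_n/\varepsilon_n\to3$ by dominated convergence. By (3.9), the numbers $z_n=\varepsilon_n\alpha_n/\sigma_n$ eventually satisfy

$$z_{n+1}\ge(1-4M_0\varepsilon_n)z_n+\tfrac12\|p\|\varepsilon_n,\qquad 4M_0\varepsilon_n\le1 .$$

Thus $\liminf z_n\ge\|p\|/(8M_0)$. Finally, $\|x_n-p\|\ge\alpha_n-\varpi_n$ and $f(p)=0$. ∎

**Remark 3.2**

(i) Theorem 3.1(a) contains [1, Theorems 3.1 and 3.2]. Running its proof with the estimate of [1, Lemma 3.2] would require $\sigma_n=o((1-\delta_n)^2)$, which for power laws means $b<a/2$. The true range is $b<a$.

(ii) The experiments in [1] use $\sigma_n=1/(n+1)$. For these weights, $\delta_n=1-1/(2(n+1))$ is inadmissible, although $\delta_n<1$ and $\sum(1-\delta_n)=\infty$.

(iii) The lower bounds concern $\{x_n\}$, the sequence whose convergence is asserted in [1]. In Theorem 3.2 the predictors $q_n$ stay closer to the solution. Example 5.1 shows that at $\delta=1$ they too can miss $p$.

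## 4 Applications

For the two special problems considered in [1], no assumption on the ratio $(1-\delta_n)/\sigma_n$ is needed.

### 4.1 Application to Split Feasibility Problems

Here one seeks $x^*\in C$ with $Ax^*\in Q$, where $C$ and $Q$ are closed and convex. Thus $F_1=N_C$ and $F_2=N_Q$.

**Corollary 4.1** *Assume (C2)–(C4) and let $\{\delta_n\}$ be convergent. Algorithm 3.1 converges to $p$ in norm on every consistent split feasibility problem, for every contraction $f$ and all starting points, if and only if (W) holds.*

*Proof* Sufficiency is Theorem 3.1(b). If $\lim\delta_n<1$, then (W) holds automatically. If $\delta_n\to1$, necessity is Theorem 3.3(1). ∎

For example, take $\sigma_n=1/(n+1)$, $\delta_{k^2}=1-k^{-1/2}$ for $k\ge2$, and $\delta_n=1$ otherwise. An interval $I=\{m,\dots,n\}$ with $\sigma(I)\ge\ell$ has $n+1\ge e^\ell m$. So $\varepsilon(I)$ is at least of order $m^{1/4}$, and (W) holds.

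### 4.2 Application to Split Minimization Problems

Here $F_i=\partial\varphi_i$ for proper, convex, lower semicontinuous functions $\varphi_i$.

**Corollary 4.2** *Corollary 4.1 holds with split minimization problems in place of split feasibility problems. It remains true if $\varphi_1$ and $\varphi_2$ are required to be real-valued and differentiable.*

*Proof* Sufficiency is again Theorem 3.1(b). For necessity, take $A$ and $Q$ from Theorem 3.2. Use the operator $\sqrt2A$ and the functions $\varphi_1=0$ and $\varphi_2=\operatorname{dist}(\cdot,\sqrt2Q)^2/(2\lambda)$. Then $I-J_2=\frac12(I-P_{\sqrt2Q})$, so $T$, $\Omega$ and the iterates are unchanged. ∎

## 5 Examples

The following examples are computed exactly. Both assume (C2) and (C4), and use $\mathscr H_1=\mathscr H_2=\mathbb R^2$, $F_1=0$ and $\delta_n\equiv\delta$.

**Example 5.1** *(A constraint is ignored when $\delta\ge1$.)* Let $Q=(-\infty,0]\times\{0\}$, $F_2=N_Q$ and $A=\operatorname{diag}(\sqrt{t_1/\zeta},\sqrt{t_2/\zeta})$, for any $t_1>1$ and $0<t_2<1/2$. Then $\Omega=Q$. At $u=(s,y)$, with $s_+=\max\{s,0\}$, the trial $\gamma=\zeta$ gives

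$$d=(t_1s_+,\,t_2y),\qquad\zeta(Tu-Tq)=(t_1s_+,\,t_2^2y),\qquad c=(0,\,t_2(1-t_2)y).$$

The trial is accepted, and $g=(s,(1-\kappa t_2)y)$.

Choose $Y>\sup\varpi_{n+1}/\sigma_n$, $f\equiv(1,Y)$ and $x_0=x_1=(1,Y)$. By induction, the second coordinate of $u_{n+1}$ is at least $\sigma_nY-\varpi_{n+1}>0$, so $c_n$ never vanishes. The first coordinate of $x_n$ is always $1$. Thus $\operatorname{dist}(x_n,\Omega)\ge1$ for all $n$. The first coordinate of $q_n$ is always $1-t_1$, whereas $p=0$. A translation turns this into an example with $f\equiv0$.

**Example 5.2** *(Exponential divergence when $\delta>1$.)* Identify $\mathbb R^2$ with $\mathbb C$ and let $f\equiv0$. Choose $s>1$ with $2s^2-s\le\delta^2$, and put $y=\sqrt{s^2-s}$ and $z=s+\mathrm iy$. Then $|z|^2=2s^2-s$, so multiplication by $z/(2s)$ is firmly nonexpansive. By Lemma 2.1(1) it equals $I-J_2$ for some $F_2$. With $A=\sqrt{2s/\zeta}\,I$ we get $\zeta Tx=zx$ and $\Omega=\{0\}$.

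The first trial is accepted because $|z|\le\delta$. For $u_n\ne0$,

$$c_n=z(1-z)u_n=\mathrm iy(1-2s)u_n,\qquad\mu_n=\frac1{1-2s},\qquad x_{n+1}=(1-\sigma_n-\mathrm i\tau_n\kappa y)u_n .$$

The products $P_n=\prod_{k<n}|1-\sigma_k-\mathrm i\tau_k\kappa y|$ grow exponentially. Since $|u_n|\ge|x_n|-\varpi_n$,

$$|x_n|\ge P_n\Big(|x_1|-\sum_{k\ge1}\varpi_k/P_k\Big).$$

Hence the iterates diverge exponentially from every sufficiently large $x_1$, for every $\kappa\in(0,2)$.

## 6 The Conclusion

For anchor weights satisfying (C4), the range $\delta\in(0,1)$ of Tan, Qin and Yao is maximal among constants. A variable constant may tend to one, and the threshold lies where $1-\delta_n$ has the order of $\sigma_n$. For convergent $\{\delta_n\}$ satisfying (C3), condition (W) describes this threshold exactly for split feasibility and split minimization problems.

Three questions remain open. We do not know whether (W) suffices when the problem is not regular and $F_2$ is not a subdifferential. We do not know whether (W) is necessary for every nonconvergent $\{\delta_n\}$. Finally, our example at the critical rate is infinite-dimensional, and we have not determined whether a finite-dimensional one exists.
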